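# Robustness of the Stein and Maruyama variance estimators under spherical symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Maruyama's estimators of a normal variance, indexed by $\alpha\ge1$, run from the Brewster–Zidek estimator to Stein's truncated estimator. We ask which of their shrinkage factors, applied to the best multiple of the residual sum of squares, never increase its risk under any spherically symmetric error law. Take $p$ means, $n$ residual degrees of freedom and quadratic loss with finite fourth moments, and put $m=n+2$. Stein's factor has this property if and only if $p\ge m$. For $p<m$ the property is lost at $1+\alpha=\{(m+p)/(m-p)\}^2$, up to a relative error of at most $10/p$. For $m>p\ge12$, an explicit modification of Stein's factor has the property and keeps a fraction at least $1-(12/p)^{3/2}$ of Stein's gain at the origin. For entropy loss and $n+p\ge5$, the same statements hold with $m=n$.

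## 1 Introduction

Suppose that we observe $X\in\mathbb R^p$ and $S=\|Y\|^2$, where $Y\in\mathbb R^n$ and the error vector $(X-\theta,Y)/\sigma$ is spherically symmetric. Its length $R>0$ satisfies $ER^2=p+n$. The variance $\sigma^2$ is to be estimated, with $\theta$ unknown, under the quadratic loss $(\delta/\sigma^2-1)^2$ or the entropy loss $\delta/\sigma^2-\log(\delta/\sigma^2)-1$. In the first case we put $q=1$ and assume $ER^4<\infty$. In the second we put $q=0$ and assume $E|\log R|<\infty$. Let $m=n+2q$. The best multiple of $S$ is $\delta_0=\kappa S/m$, where $\kappa=1$ if $q=0$ and $\kappa=(p+n)(p+n+2)/ER^4$ if $q=1$.

For normal errors, $\delta_0$ is improved by estimators $\phi(Z)\delta_0$ with $Z=\|X\|^2/S$. Stein (1964) used the factor $\phi_\infty(z)=\min\{1,m(1+z)/(m+p)\}$. Maruyama (1998) showed that one may also use

$$\phi_\alpha(z)=\frac{m}{m+p}\,\frac{\int_0^1t^{\alpha p/2-1}(1+tz)^{-\alpha(m+p)/2}\,dt}{\int_0^1t^{\alpha p/2-1}(1+tz)^{-\alpha(m+p)/2-1}\,dt},\qquad\alpha\ge1 .$$

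Here $\phi_1$ is the factor of Brewster and Zidek (1974), which gains nothing at $\theta=0$. Raising $\alpha$ produces a gain there, and $\phi_\alpha$ increases to $\phi_\infty$. Normal theory puts no upper limit on $\alpha$, and we ask whether a limit appears once normality is dropped. Call a factor $\phi$ *robust* if the risk of $\phi(Z)\delta_0$ is at most that of $\delta_0$ for all $\theta$, all $\sigma$ and every law of $R$ as above.

Scale mixtures of normal laws put no limit on $\alpha$ either. See Petropoulos and Kourouklis (2005), Maruyama and Strawderman (2013), and Kourouklis (2026), who treats Maruyama's estimators explicitly. Maruyama and Strawderman (2013) suspected that such results extend well beyond scale mixtures, but did not determine how far. We know of no published answer for $\phi_\alpha$ or $\phi_\infty$ over the whole spherical class.

In this paper we show that $\phi_\infty$ is robust exactly when $p\ge m$, assuming $n+p\ge5$ for the entropy loss (Theorem 2.1). When $p<m$ there is a limit on $\alpha$, and Theorem 2.2 brackets it by explicit finite-sample bounds on either side of $4mp/(m-p)^2$. Finally, for $m>p\ge12$, giving $\phi_\infty$ a power tail makes it robust and costs at most a fraction $(12/p)^{3/2}$ of its gain at $\theta=0$ (Theorem 2.3).

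## 2 Main results

We first reduce the problem to errors of constant length. Throughout,

$$a=p/2,\quad b=m/2,\quad c=a+b,\quad z_0=a/b,\quad w_0=a/c,$$
$$w=\frac z{1+z},\quad\omega=w^a(1-w)^b,\quad Q=(1+z)\omega,\quad\chi=\frac cb(1-w),\quad D=z\frac d{dz}.$$

Thus $D\omega=b(\chi-1)\omega$ and $DQ=\{a-(c-1)w\}Q$. All factors $\phi$ below are continuous and nondecreasing, with $\phi(0)>0$ and $\phi(\infty)=1$. The *gain* of $\phi$ is the risk of $\delta_0$ minus that of $\phi(Z)\delta_0$. Put

$$f_j=\int_\phi^1t^{q+j-1}\,dt\quad(j=0,1),\qquad g=-Df_0,\qquad\text{so that}\quad-Df_1=\phi g.\tag{2.1}$$

Let $u$ have density $s^{b-1}/C$ on the unit ball of $\mathbb R^p$, where $s=1-\|u\|^2$. With $e$ the first unit vector, define

$$G(\rho)=E\Big[\frac cb\,s\,f_1(Z_\rho)-f_0(Z_\rho)\Big],\qquad Z_\rho=\|u+\rho e\|^2/s.\tag{2.2}$$

**Lemma 2.1.** *The factor $\phi$ is robust if and only if $G(\rho)\ge0$ for all $\rho\ge0$. Its gain at $\theta=0$ is $G(0)$ times a positive constant which does not depend on $\phi$.*

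*Proof.* Put $U=\delta_0/\sigma^2$. The gain is $E[Uf_1-f_0]$ if $q=0$ and $2E[U(Uf_1-f_0)]$ if $q=1$. The vector $u=(X-\theta)/(\sigma R)$ is independent of $R$ and has density proportional to $s^{n/2-1}$, and $U$ is a constant multiple of $R^2s$.

If $q=1$, weight the joint law by $U/EU$. This preserves independence and changes the density of $u$ to $s^{b-1}/C$. It also gives $U$ mean 1, because $EU^2=EU$ for the best multiple. Since $Es=b/c$, in both cases $U=Vcs/b$, where $V$ is a multiple of $R^2$ with mean 1. The gain is therefore a positive multiple of

$$E[G(\rho)]+E[(V-1)A(\rho)],\qquad\rho=\frac{\|\theta\|}{\sigma R},\quad A(\rho)=\frac cbE[sf_1(Z_\rho)].$$

Taking $R$ constant proves necessity, and taking $\theta=0$ proves the last assertion.

The set $\{u:Z_\rho\le z\}$ is a ball, possibly empty, with centre $-(1-w)\rho e$ and squared radius $w\{1-(1-w)\rho^2\}$. As $\rho$ grows, it shrinks and moves away from the origin. Since $f_1$ is a mixture of indicators of intervals $[0,z]$, the inequality of Anderson (1955) shows that $A$ is nonincreasing. So $A(\rho)$ is nondecreasing in $V$, and $E[(V-1)A(\rho)]\ge0$. □

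This covariance argument is the one used for scale mixtures by Maruyama and Strawderman (2013). We next integrate by parts twice, as is done in loss estimation under spherical symmetry (see Fourdrinier and Wells 2012). Call $f$ *regular* if it is continuous and piecewise $C^2$ on $[0,\infty)$, with finitely many break points, and $f,Df,D^2f$ are $O(1/z)$ at infinity. A jump of $Df$ gives $D^2f\,dz/z$ an atom.

**Lemma 2.2.** *Let $c>1$, and define $G$ by (2.2) for any two regular functions $f_0,f_1$. Then*

$$C\,G(\rho)=\int_0^\infty L\,Q\,\Xi\,\frac{dz}z,\tag{2.3}$$

*where*

$$\Xi=(b-1-D)\{(b-D)(cf_1/b-f_0)-af_0\}-z^{-1}(a-1+D)Df_0,$$
$$L(w)=\int_{\mathbb R^p}\|y\|^{2b-2}\big(1-\rho^2+2\rho\sqrt w\,y_1-\|y\|^2\big)_+\,dy.\tag{2.4}$$

*The function $L$ is bounded, continuous and nondecreasing. It is positive exactly when $z>\rho^2-1$.*

*Proof.* Treat $x=u+\rho e$ and $s>0$ as free variables, and let $P=(1-\|x-\rho e\|^2-s)_+$. The distribution $\Sigma=\partial_s^2P$ is the measure $dx$ carried by the surface $s=1-\|x-\rho e\|^2$. Also $\frac14\nabla_x^2P=(1-s)\Sigma+a\,\partial_sP$, that is,

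$$\Sigma=s\,\partial_s^2P-a\,\partial_sP+\tfrac14\nabla_x^2P.$$

Apply the first expression for $\Sigma$ to $(c/b)s^bf_1$ and the second to $s^{b-1}f_0$, where $f_j=f_j(\|x\|^2/s)$. For $C^2$ functions this gives

$$CG=\iint P\Big\{\partial_s^2\big[s^b(cf_1/b-f_0)\big]-a\,\partial_s\big[s^{b-1}f_0\big]-\tfrac14s^{b-1}\nabla_x^2f_0\Big\}dx\,ds=\iint Ps^{b-2}\,\Xi\,dx\,ds.$$

To check that $s=0$ contributes nothing, choose $\beta\in[0,1]$ with $1-b<\beta<a$. The functions $f_j$, $Df_j$ and $\Xi$ are bounded by a constant times $(s/\|x\|^2)^\beta$. Hence the last integral converges absolutely, and a smooth cutoff on $s_0\le s\le2s_0$ produces errors $O(s_0^{b-1+\beta})\to0$.

The substitutions $s=\|x\|^2/z$ and $x=\sqrt w\,y$ now give (2.3). The function $L$ is a finite, even, convex function of $\sqrt w$, and the bracket in (2.4) has maximum $1-\rho^2(1-w)$. This proves the assertions about $L$. Since $L$ is continuous, break points are handled by smoothing. □

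For the functions (2.1),

$$\Xi=(b-1-D)\{(c\phi/b-1)g-c(f_0-f_1)\}+z^{-1}(a-1+D)g.\tag{2.5}$$

Define $T(z)=\int_z^\infty Q\,\Xi\,dt/t$ and $I(z)=\int_z^\infty(\chi f_1-f_0)\,\omega\,dt/t$, with the integrands evaluated at $t$. Away from break points,

$$T=Q\Big\{(c-1)\chi f_1-c(f_0-f_1)-\Big(\frac1w-\frac{c\phi}b\Big)g\Big\}+c(c-1)I.\tag{2.6}$$

Indeed, both sides vanish at infinity, and $-D$ applied to the right side gives $Q\Xi$. By Fubini's theorem (2.3) becomes $CG=L(0)T(0)+\int T\,dL$, and $T$ does not depend on $\rho$. So, for $c>1$ and regular $f_0,f_1$,

$$T\ge0\quad\Longrightarrow\quad\phi\text{ is robust}.\tag{2.7}$$

We can now settle the case of Stein's estimator.

**Theorem 2.1.** *For the quadratic loss, $\phi_\infty$ is robust if and only if $p\ge n+2$. For the entropy loss with $n+p\ge5$, it is robust if and only if $p\ge n$.*

*Proof.* For $z>z_0$ we have $f_0=f_1=g=T=0$. For $z<z_0$ we have $\chi>1$, $\phi=1/\chi$ and $g=\phi^qw$.

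Suppose $a<b$. At $z_0$ the function $g$ falls from $w_0$ to 0. By (2.5), $\Xi\,dz/z$ has there an atom $w_0(a/b-b/a)<0$. Let $\rho^2-1$ increase to $z_0$. Since $L$ is nondecreasing and vanishes for $z\le\rho^2-1$, the rest of the integral (2.3) is $o(L(w_0))$. Thus $G(\rho)<0$ for some $\rho$.

Suppose $a\ge b$. For $z<z_0$ we have $\chi f_1-f_0=\int_{1/\chi}^1(\chi t-1)t^{q-1}dt\ge0$, so $I\ge0$. By (2.6) and (2.7) it suffices to show that

$$F=(c-1)\chi f_1-c(f_0-f_1)-\chi^{-q}(1-z)\ge0\qquad(z<z_0).$$

Here $1-z=2-c/(b\chi)$ and $c/b\ge2$. If $q=1$, then $c\ge3$ and

$$F\ge\frac{\chi-1}{2\chi^2}\{(c-1)\chi(\chi+1)-c(\chi-1)-4\}.$$

The expression in braces increases from $2c-6\ge0$ at $\chi=1$.

If $q=0$, the inequality $\log\chi\le(\chi-1/\chi)/2$ gives

$$F\ge(c/2-1)\chi+(c/b-c/2)/\chi-1.$$

For $c\ge3$ this is at least $(1-1/\chi)\{(c/2-1)\chi+c/2-2\}\ge0$. For $c=5/2$ we have $b\le1$, and it is at least $\chi/4+5/(4\chi)-1>0$. □

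We turn to finite $\alpha$. Let $B(w)=\int_0^wt^{\alpha a-1}(1-t)^{\alpha b-1}dt$, and let $v(w)$ be the mean of a $\mathrm{Beta}(\alpha a,\alpha b)$ variable conditioned to be at most $w$. A change of variables, as in Maruyama (1998), gives $\phi_\alpha=b/\{c(1-v)\}$. Put

$$\ell=w-v,\qquad\eta=w_0-v,\qquad\varepsilon=1/\phi_\alpha-1=c\eta/b.$$

From $D\omega^\alpha=\alpha c(w_0-w)\omega^\alpha$ and $DB=\omega^\alpha$ we obtain

$$\eta=\frac{\omega^\alpha}{\alpha cB},\qquad Dv=\alpha c\,\eta\ell,\qquad-D\varepsilon=\alpha b(1+\varepsilon-\chi)\varepsilon,\qquad g=\alpha c\,\ell\,\varepsilon\,\phi_\alpha^{q+1}.\tag{2.8}$$

Assume $b\ge1$, as will be the case below. Then (2.8) shows that $f_0$ and $f_1$ are regular. The ratio $v/w$ is the mean of the density proportional to $t^{\alpha a-1}(1-wt)^{\alpha b-1}$ on $(0,1)$, so it is nonincreasing in $w$ by likelihood ratio ordering. Hence $v\ge w_0w$ and $dv/dw\le v/w\le1$, which give

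$$\eta\le w_0(1-w),\qquad\alpha c\,\eta\ell\le w(1-w).\tag{2.9}$$

To exhibit a failure of robustness we need more information on $L$.

**Lemma 2.3.** *Let $b\ge1$, $\rho>1$ and $w_1=1-\rho^{-2}$. On $(w_1,1)$ the function $\mu=wL'(w)/L(w)$ is nonincreasing, and $c\le\mu\le cw/(w-w_1)$.*

*Proof.* Put $r^2=1-w_1/w$. Two changes of variable in (2.4) give

$$(\rho^2w)^{-c}L=\int\|y\|^{2b-2}(r^2-\|y-e\|^2)_+\,dy=r^{2a+2}\int\|e+ry\|^{2b-2}(1-\|y\|^2)_+\,dy.$$

The middle expression increases with $w$, so $\mu\ge c$. For $\|y\|\le1$ we have $r\,\partial_r\log\|e+ry\|\le1/2$. So the derivative of the logarithm of the last expression with respect to $\log r$ is at most $2a+b+1\le2c$. Since $d\log r/d\log w=(1-r^2)/(2r^2)$, we get $\mu\le c/r^2$.

In polar coordinates, with $\|y\|=\sqrt{\rho^2-1}\,\exp t$,

$$L\propto\sqrt w\int_{-\infty}^\infty\exp\{(2c-1)t\}\,\Upsilon\big(\sqrt{w_1/w}\,\cosh t\big)\,dt,\qquad\Upsilon(\tau)=\int_\tau^\infty\Pr(\zeta_1>t)\,dt,$$

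where $\zeta$ is uniform on the unit sphere of $\mathbb R^p$. On $[0,1)$ the function $\Pr(\zeta_1>t)$ is constant for $p=1$, concave for $p=2$, and the tail of a log-concave density for $p\ge3$. Hence $\Upsilon$ is nonincreasing and log-concave on $[0,\infty)$. Its argument is convex in $(t,\log w)$, so the integrand is log-concave in these variables. Marginals of log-concave functions are log-concave (Prékopa 1973). Therefore $\log L$ is concave in $\log w$. □

**Theorem 2.2.** *For either loss and $1\le\alpha<\infty$, put*

$$\Delta=\frac{m-p}{m+p},\qquad\Lambda=(1+\alpha)\max(\Delta,0)^2.$$

*(i) If $\Lambda\le1-6/m-4/p$, then $\phi_\alpha$ is robust.*

*(ii) If $\Lambda\ge1+12/(m+p)$, then $\phi_\alpha$ is not robust.*

*Proof.* (i) The hypothesis forces $b>3$. Regard $f_0,f_1$ as functions of $\varepsilon$, with derivatives $(1+\varepsilon)^{-q-1}$ and $(1+\varepsilon)^{-q-2}$. Put $\Phi_\alpha(\varepsilon)=\int_0^1f_1(\varepsilon t^\alpha)\,dt$. Then

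$$\Phi_\alpha+\alpha\varepsilon\Phi_\alpha'=f_1,\qquad\Phi_\alpha\le\Phi_1,\qquad\varepsilon\Phi_1=(1+\varepsilon)f_1-f_0.$$

Together with (2.8), these give

$$\frac{D(\omega\Phi_\alpha)}{b\omega}=\varepsilon\Phi_\alpha-(1+\varepsilon-\chi)f_1\le\chi f_1-f_0,$$

and so $I\ge-\omega\Phi_\alpha/b$. Also $f_0-f_1=\varepsilon(f_1-\Phi_1)\le\varepsilon(f_1-\Phi_\alpha)$. Substitution in (2.6) yields

$$\frac TQ\ge\frac{c^2}b\,K\,(f_1-\Phi_\alpha)-\frac{1-v-w}{w(1-v)}\,g,\qquad K=(1-1/c)(1-w)-\eta.$$

By (2.9), $K\ge(1-w)(b-1)/c\ge0$. By concavity of $f_1$, we have $f_1-\Phi_\alpha\ge\varepsilon\phi_\alpha^{q+2}\alpha/(1+\alpha)$. Using the formula for $g$ in (2.8), we find that $T\ge0$ whenever

$$K\ge(1+\alpha)\,\ell\,(1-v-w)/w.\tag{2.10}$$

Put $r=w+\eta=w_0+\ell$. Then $r\ge w_0$, and (2.9) gives $1-w\le(c/b)(1-r)$. Since $1-v-w=\Delta-\ell+2\eta$,

$$\frac{\ell(1-v-w)}w=\frac{\ell(\Delta-\ell)}r+\frac{\eta\ell}w\Big(1+\frac{1-w_0}r\Big).$$

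The last bracket is at most $1/w_0$, so by (2.9) the second term is at most $(1-w)/(\alpha a)$. The first term is nonpositive if $\Delta\le0$. If $\Delta>0$, then

$$\ell(\Delta-\ell)=\Delta^2/4-(r-1/2)^2\le\Delta^2r(1-r).$$

Hence the left side of (2.10) exceeds the right side by at least

$$(1-\Lambda)(1-r)-\Big(\frac1c+\frac2a\Big)(1-w)\ge(1-r)\Big(1-\Lambda-\frac3b-\frac2a\Big)\ge0.$$

Now (2.7) applies.

(ii) Here $b>a$, $b\ge1$ and $w_0<1/2$. We shall choose $\rho$ with $w_1=1-\rho^{-2}\in[w_0,1/2]$. Since $f_1<f_0$, Lemma 2.2 applied to the pair $(f_0,f_0)$ gives $CG(\rho)<J(g)$, where

$$J(g)=\int LQ\Big\{\frac ab(b-1-D)g+\frac1z(a-1+D)g\Big\}\frac{dz}z.\tag{2.11}$$

We first replace $g$ by a simpler function. Integration by parts gives

$$J(g)=\int gLQ\,\frac{(1-w)(c-1+\mu)}z\Big\{\frac{az}b-1+\frac{(c-1)(1+z)}{c-1+\mu}\Big\}\frac{dz}z.$$

By Lemma 2.3 the expression in braces is increasing. So the weight of $g$ changes sign at most once, from negative to positive. Put $y=w-w_0$ and $\tilde g=y\,\omega^\alpha$. By (2.8), on $(w_0,1)$,

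$$\frac g{\tilde g}\propto\frac{1+\eta/y}{1-w_0+\eta}\cdot\frac1{B(1-v)^q}.$$

The first factor increases in $\eta$, because $y<1-w_0$, and decreases in $y$. Since $\eta$ decreases in $w$, so does this factor. The second factor decreases because $B(1-v)^q=\int_0^wt^{\alpha a-1}(1-t)^{\alpha b+q-1}dt$. Comparing $g/\tilde g$ with its value at the sign change, we see that $J(\tilde g)\le0$ implies $J(g)\le0$.

Now insert $-D\tilde g/\tilde g=\alpha cy-w(1-w)/y$ in (2.11). This shows that $J(\tilde g)$ is a positive multiple of

$$\tilde E\Big[\frac{1-\Lambda}4+\alpha\Big(w-\frac12\Big)^2-\frac{aw+b(1-w)}{c^2}+\frac{w(1-w)(\Delta-y)}{cy}\Big].\tag{2.12}$$

Here $\tilde E$ refers to the density on $(w_1,1)$ proportional to $yh$, where

$$h=L\,w^{a'}(1-w)^{b'},\qquad a'=(1+\alpha)a-2,\quad b'=(1+\alpha)b-2.$$

We have $b'>0$, since $\alpha=b=1$ would give $\Lambda<1$.

Next we choose $w_1$ so that $\tilde Ew=1/2$. The mean is continuous in $w_1$ and exceeds $1/2$ when $w_1=1/2$. When $w_1=w_0$, the identity $\int(wy^2h)'dw=0$ and the bound $\mu y\le cw$ give $\tilde EH(w)\ge0$, where

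$$H(w)=(c+2)w+(a'+1)y-b'wy/(1-w).$$

The function $H$ is concave, so $H(\tilde Ew)\ge0$. But $H(w_0)>0$ and $2H(1/2)=2+\Delta-c(\Lambda-1)<0$. Thus $\tilde Ew<1/2$ when $w_1=w_0$, and the required $w_1$ exists.

For this $w_1$ we bound the terms of (2.12). By Lemma 2.3,

$$-\frac{d^2}{dw^2}\log(yh)\ge\frac{a'+c}{w^2}+\frac{b'}{(1-w)^2}\ge\alpha c.$$

For $c\ge2$ the last step holds because the numerators are positive with sum $\alpha c+2c-4$. For $c=3/2$ the hypothesis gives $\alpha\ge44$, and we use also that one denominator is at most $1/4$. The variance inequality of Brascamp and Lieb (1976) now gives $\tilde E(w-1/2)^2\le1/(\alpha c)$.

The same computation shows that $h$ is log-concave. A log-concave density on the positive half-line has coefficient of variation at most 1 (Barlow and Proschan 1975), so $\int h\int y^2h\le2(\int yh)^2$. Since $\tilde Ey=\Delta/2$, this says that $\tilde E(1/y)\le4/\Delta$. The last term in (2.12) is at most $\Delta/(4cy)$, and therefore (2.12) is at most

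$$\frac{1-\Lambda}4+\frac1c-\frac1{2c}+\frac1c\le0.$$

Hence $G(\rho)<0$. □

For $p<m$, the equation $\Lambda=1$ reads $\alpha=4mp/(m-p)^2$. For example, if $p=100$ and $m=150$, then $\phi_\alpha$ is robust for $1\le\alpha\le22$ and is not robust for $\alpha\ge25.2$. For $m\ge10$, the whole family $1\le\alpha\le\infty$ is robust if and only if $p\ge m$. If $p\to\infty$ and $m/p$ tends to a limit greater than $3+2\sqrt2$, eventually no member is robust.

The gain at the origin can nevertheless be kept. In loss estimation, Johnstone (1988) obtained improvements from superharmonic corrections, and this suggests giving $1-\phi_\infty$ a superharmonic tail of order $\|X\|^{4-p}$. Put $k=(p-4)/2$ and $z_1=z_0k/(k+1)$, and define

$$\phi_*(z)=\begin{cases}m(1+z)/(m+p),&z\le z_1,\\[4pt]1-\dfrac{w_0}{k+1}\Big(\dfrac{z_1}z\Big)^k,&z>z_1.\end{cases}$$

The two pieces meet with the same derivative.

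**Theorem 2.3.** *Let $m>p\ge12$. For either loss, $\phi_*$ is robust. For every error law, its gain at $\theta=0$ exceeds $1-(12/p)^{3/2}$ times that of $\phi_\infty$, and the latter is the largest gain at $\theta=0$ among factors not exceeding 1.*

*Proof.* Here $b>a\ge6$ and $k=a-2$. Write $\psi=1-\phi$, $y=z/z_0$ and $y_1=k/(k+1)$. At $\rho=0$ we have $s=1-w$, and $w$ has the $\mathrm{Beta}(a,b)$ law. So $G(0)$ is a fixed positive multiple of

$$N(\phi)=\int_0^\infty h(y)\int_0^{\psi/w_0}(1-y-t)(1-w_0t)^{q-1}\,dt\,dy,\qquad h(y)\propto y^{a-1}(1+z_0y)^{-c-1}.$$

The inner integral is largest at $\psi/w_0=(1-y)_+$, that is, for $\phi_\infty$.

Let $\gamma$ be the gamma density with shape $a$ and mean 1. By Stirling's inequality, $M=\max\gamma\le a/\sqrt{2\pi(a-1)}$. Hence

$$\beta=aM/(a-1)^3\le0.052\,(6/a)^{3/2}.$$

The ratio $h/\gamma$ decreases on $(0,1]$, and $h$ decreases on $[1,\infty)$. Normalize $h$ by $h(y_1)=\gamma(y_1)$. Then $h\ge\gamma$ below $y_1$, and $h\le M$ above $y_1$.

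Since $(y\gamma)'=a(1-y)\gamma$ and the median of a gamma law is below its mean,

$$a\int_0^1(1-y)^2\gamma\,dy=\int_0^1\gamma\,dy-\frac{\gamma(1)}a\ge\frac12-\frac1{\sqrt{2\pi a}}\ge\frac13.$$

Therefore $N(\phi_\infty)\ge\frac12\int_0^{y_1}(1-y)^2\gamma\,dy\ge(1-\beta)/(6a)$.

The region of integration for $\phi_*$ is that for $\phi_\infty$ together with the set where $t=\tau/(k+1)$, $0<\tau<1$ and $1-t<y<y_1\tau^{-1/k}$. On this set $y>y_1$ and $(1-w_0t)^{q-1}\le10/9$. The range of $y$ has length at most $k(\tau^{-1/k}-1)/(k+1)$, and

$$\int_0^1k^2(\tau^{-1/k}-1)^2\,d\tau=\frac{2k^2}{(k-1)(k-2)}\le\frac{16}3.$$

It follows that

$$N(\phi_\infty)-N(\phi_*)\le\frac{10}9\cdot\frac M{2(k+1)^3}\cdot\frac{16}3\le\frac{3\beta}a.$$

The relative loss is thus at most $18\beta/(1-\beta)<(6/a)^{3/2}$, which proves the assertion about the gain. In particular $G(0)>0$ for $\phi_*$, and so $T(0)>0$ by (2.3).

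It remains to verify (2.7). For $z>z_1$ we have $g=k\psi\phi^{q-1}$ and $f_0-f_1\le\psi g/(2k)$. Put $j=-Dg/g=k+(1-q)k\psi/\phi$. Then (2.5) gives

$$\begin{aligned}\frac\Xi g&\ge(b-1+j)\frac{a-c\psi}b-c\psi\Big(1+\frac kb+\frac{b-1}{2k}\Big)+\frac{a-1-j}z\\&\ge a-3c\psi-\frac{k\psi}{\phi z}+\frac1z\Big(1-\frac{bc\psi z}{2k}\Big).\end{aligned}$$

The quantities $c\psi$, $k\psi/(\phi z)$ and $bc\psi z/(2k)$ decrease in $z$. Their values at $z_1$ are $a/(a-1)\le6/5$, $1/(1+z_1)<1$ and $a^2/\{2(a-1)^2\}<1$. Hence $\Xi>0$ for $z>z_1$. As there is no atom at $z_1$, $T>0$ on $[z_1,\infty)$.

For $z<z_1$, differentiating (2.5) with respect to $z$ gives

$$c\,\Xi'=b(b-2)\{a-(b-3)z\}\qquad(q=1),$$
$$(1+z)^2\,\Xi'=(b-1)\{2z(2+z)+(a-bz)(1+z)\}-2a-1\qquad(q=0).$$

Both are positive. In the second case this is because the expression in braces is at least $a-(b-4)z\ge4a/b$. So $\Xi$ changes sign at most once on $(0,z_1)$, from negative to positive. On this interval $T\ge\min\{T(0),T(z_1)\}>0$. □

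**Remark 2.1** The restriction in the entropy part of Theorem 2.1 cannot be dropped. For $n=p=2$ and $\rho=1$ we have $C=\pi$ and $L=\pi w^2/2$. Also $\Xi=1-3w$ for $w<1/2$, with no atom. Then (2.3) gives $G(1)=11/16-\log2<0$.

**Remark 2.2** The failures above were found for errors uniform on a sphere. They persist for smooth error densities concentrated near that sphere, because the functions $G$ and $A$ in Lemma 2.1 are bounded and continuous. Our results give the sign of the gain in these cases, not its size. We have not decided the values of $\alpha$ between the two bounds of Theorem 2.2.
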